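# ON IDENTIFICATION FROM FINITELY MANY COVARIATE VALUES AND EXACT WASSERSTEIN RATES IN RANDOM COEFFICIENT REGRESSION

Claude

*Autonomous unpublished manuscript*

Each case in a random sample yields one response $Y=A+B\cdot X$, the coefficients $(A,B)$ being independent of $X$. We study coefficient laws carried by $k$ unknown Lipschitz curves $B=\beta_j(A)$, such as mixtures of $k$ linear quantile regressions. Suppose that $X$ is scalar, the curves are uniformly separated and the lower tail of $A$ is lighter than every exponential. Then any $2k+1$ covariate values interior to the range of validity of the quantile regressions determine the law among all distributions on the plane, whereas $2k$ values in general do not. If $X$ has atoms at $2k+1$ such values and the coefficients are bounded, a minimum distance estimator converges at rate $n^{-1/2}$ in Wasserstein distance. Suppose instead that $k\ge2$ curves may touch or cross, the coefficients are bounded, and $X$, of any dimension, has $4k$ moments and a smooth positive density near the origin. Then the minimax Wasserstein rate is exactly $n^{-1/(4k-2)}$.

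## 1. Introduction

Suppose that $n$ cases are sampled from a population, and that each is observed once, at a covariate value $X\in\mathbb R^p$. Each responds according to its own linear rule,

$$Y=A+B\cdot X, \tag{1.1}$$

where $Z=(A,B)$ is independent of $X$. The object of interest is the law $\mu$ of $Z$.

Beran, Feuerverger and Hall (1996) estimated the density of $\mu$ by Radon inversion, assuming that $X$ has full support and polynomial tails. Hoderlein, Klemelä and Mammen (2010) and Holzmann and Meister (2020) developed the theory for such designs. Ordinary designs are much less favorable. If $X$ is bounded, rates over classes of finite smoothness are logarithmic [Gaillac and Gautier (2022)]. For arbitrary laws on a ball, Cholaquidis (2026) obtained the minimax Wasserstein rate $1/\log n$, under a lower mass condition on a design that misses an open set of directions. If $X$ takes finitely many values, $\mu$ is in general not identified.

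The one real data set analyzed by Beran, Feuerverger and Hall is of this last kind. It is Galton's table of heights, recorded on a grid, and they concluded from it that the slope is essentially constant. Thus the design was discrete and the answer was a law on a curve. This raises the question of how far one-dimensional structure can make up for a poor design, and whether the data can confirm such structure when it has not been assumed.

We consider laws such that

$$B\in\{\beta_1(A),\dots,\beta_k(A)\}\quad\text{almost surely}, \tag{1.2}$$

where $\beta_1,\dots,\beta_k:\mathbb R\to\mathbb R^p$ are unknown $L$-Lipschitz functions. The distribution along each curve is arbitrary. For $k=1$ this is the linear quantile regression model of Koenker and Bassett (1978) on the range $|x|\le1/L$. Indeed, $a(u)+b(u)\cdot x$ is nondecreasing in $u$ throughout that range precisely when $|b(u)-b(u')|\le L\{a(u)-a(u')\}$ for $u>u'$. Hence (1.2) describes a population of $k$ latent types, each with its own quantile regression. Constant $\beta_j$ give mixtures of regressions with unspecified error laws. Related mixture models were studied by Hunter and Young (2012), Wu and Yao (2016) and Gao and Pesaran (2023).

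Our first result is that, for scalar $X$, separated types and a light lower tail, $2k+1$ covariate values in $(-1/L,1/L)$ identify $\mu$. The competing law is unrestricted, and the number $2k+1$ cannot be reduced. The closest precedents are the theorem that a planar law with $k$ atoms is determined by $k+1$ projections [Heppes (1956)], and the characterization of comonotonicity by the law of a sum [Cheung (2010)], which gives the case $k=1$. With bounded coefficients we show further that the whole law is estimable at rate $n^{-1/2}$.

Our second result dispenses with separation when the design has a smooth positive density near the origin. For bounded coefficients and $k\ge2$ the minimax rate is then $n^{-1/(4k-2)}$, for any number of covariates having $4k$ moments. Heinrich and Kahn (2018) found this rate for parametric mixtures with $k$ components. Replacing each component by an unknown law on an unknown curve therefore leaves the rate unchanged.

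The first result is proved by sweeping the plane with a convex polygon whose vertices slide along the curves. Certificates of uniqueness made of sums of ridge functions appear in Fishburn, Lagarias, Reeds and Shepp (1990), and sweeping methods are used in lattice tomography [Normand, Kingston and Évenou (2006)]. The second proof adapts the interpolation method that Wu and Yang (2020) used to compare atomic laws. Here the nodes move with the intercept, and their roughness has to be controlled at every frequency.

Section 2 defines the estimators, Section 3 states the results and Section 4 gives the proofs.

## 2. Methodology

**2.1. Classes of distributions.** For $z=(a,b)$ write $\pi_xz=a+b\cdot x$. Let $\mathscr P$ be the set of all laws on $\mathscr K=\{|a|\le1,\ |b|\le1\}$. Let $\mathscr G$ consist of those laws in $\mathscr P$ that satisfy (1.2) with $|\beta_j|\le1$. When $p=1$, we call the curves *separated* if

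$$\beta_j(a)-\beta_{j+1}(a)\ge\rho\qquad(a\in\mathbb R,\ 1\le j<k) \tag{2.1}$$

for a constant $\rho>0$. The subclass of $\mathscr G$ satisfying (2.1), with a fixed $\rho\le1/k$, is denoted by $\mathscr S$. Our loss is the Wasserstein distance

$$W(\mu,\mu')=\sup\Big\{\int\psi\,d(\mu'-\mu):\psi\text{ is 1-Lipschitz}\Big\}.$$

**2.2. Estimators and confidence sets.** We use the minimum distance principle of Beran and Millar (1994); see Lim, Ye and Han (2025) for a recent variant. Let $\hat P$ be the empirical law of the pairs $(X_i,Y_i)$. Let $\hat P_{\mu'}$ be the law of $(X,Y)$ under (1.1) when $Z$ has law $\mu'$ and $X$ has the empirical design distribution. Put

$$d_n(\mu')=\sup_{u,z}\big|(\hat P-\hat P_{\mu'})\{(x,y):x\ge u,\ y\le\pi_xz\}\big|,$$

where $x\ge u$ is meant coordinatewise. For a class $\mathscr M\subseteq\mathscr P$, let $\hat\mu_{\mathscr M}$ minimize $d_n$ over $\mathscr M$ to within $1/n$. No bandwidth or design density is required. For $\mathscr M=\mathscr P$ the problem is convex and does not involve $k$, $L$ or $\rho$. Our bounds hold for every near-minimizer, with outer expectations where necessary.

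The population version of $d_n$, for a signed measure $\nu$, is

$$D(\nu)=\sup_{u,z}\big|E\big[1\{X\ge u\}\,\nu\{z':\pi_X(z'-z)\le0\}\big]\big|.$$

The sets $\{x\ge u,\ y\le\pi_xz\}$ and $\{x\ge u,\ \pi_xz\le0\}$ form two Vapnik–Chervonenkis classes. Let $e_n$ be the sum of the largest empirical deviations over them. Then $Ee_n\le C_pn^{-1/2}$, with $C_p$ depending only on $p$ [van der Vaart and Wellner (1996), Sections 2.6 and 2.14]. Integrating the deviations over the second class with respect to $\mu'$ gives

$$|d_n(\mu')-D(\mu'-\mu)|\le e_n\qquad\text{for all }\mu'. \tag{2.2}$$

Fix $0<\alpha<\frac12$. By Markov's inequality,

$$\mathscr C_n=\{\mu'\in\mathscr P:d_n(\mu')\le C_p\alpha^{-1}n^{-1/2}\}$$

has coverage at least $1-\alpha$ for every $\mu\in\mathscr P$, every design and every $n$.

## 3. Theory

We first state the identification theorem. Next come inequalities bounding $W$ by powers of $D$, and then their statistical consequences.

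**THEOREM 3.1.** *Let $p=1$.*

(i) *Suppose that $\mu$ satisfies (1.2) and (2.1), and that $Ee^{-cA}<\infty$ for all $c>0$. Let $x_1<\dots<x_{2k+1}$ lie in $(-1/L,1/L)$. If $\mu'$ is any probability measure on $\mathbb R^2$ under which each $A+Bx_l$ has the same law as under $\mu$, then $\mu'=\mu$.*

(ii) *For any $2k$ covariate values, the conclusion fails for some compactly supported $\mu$ satisfying (1.2) and (2.1).*

We use three conditions on the design.

(C1) $p=1$, and $X$ has at least $2k+1$ atoms in $(-1/L,1/L)$.

(C2) On some open neighborhood $Q$ of the origin, the law of $X$ has a positive, $p$ times continuously differentiable density $f_X$.

(C3) $E|X|^{4k}<\infty$.

Condition (C3) is needed only for lower bounds. Constants may depend on $k,p,L,\rho,\alpha$ and the design, but not on the curves, the coefficient laws or $n$.

**THEOREM 3.2.** *Write $D=D(\mu'-\mu)$.*

(i) *Assume* (C1) *and $\mu\in\mathscr S$. Then $W(\mu,\mu')\le CD^{1/2}$ for all $\mu'\in\mathscr P$, and $W(\mu,\mu')\le CD$ for all $\mu'\in\mathscr S$.*

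(ii) *Assume* (C2) *and $\mu\in\mathscr G$. Then $W(\mu,\mu')\le CD^{1/(2k)}$ for all $\mu'\in\mathscr P$. If $k\ge2$, then $W(\mu,\mu')\le CD^{1/(2k-1)}$ for all $\mu'\in\mathscr G$.*

**THEOREM 3.3.** *Under* (C1),

$$\sup_{\mu\in\mathscr S}E\,W(\hat\mu_{\mathscr S},\mu)\le Cn^{-1/2}.$$

*Under* (C2), *for $k\ge2$,*

$$\sup_{\mu\in\mathscr G}E\,W(\hat\mu_{\mathscr G},\mu)\le Cn^{-1/(4k-2)}.$$

*If* (C3) *also holds, these are the exact orders of the minimax risks.*

**THEOREM 3.4.** *Both $E\,W(\hat\mu_{\mathscr P},\mu)$ and the expected $W$-diameter of $\mathscr C_n$ are at most $Cn^{-1/4}$ for $\mu\in\mathscr S$ under* (C1), *and at most $Cn^{-1/(4k)}$ for $\mu\in\mathscr G$ under* (C2). *Under* (C3), *every confidence set with coverage $1-\alpha$ throughout $\mathscr P$ has maximal expected diameter of at least these orders over $\mathscr S$ and $\mathscr G$, respectively.*

**REMARK 3.1** (The tail condition). Theorem 3.1 allows bounded or Normal intercepts. Some tail condition is needed even for $k=1$. If $V_1,V_2$ are independent standard Cauchy variables, the coefficient vectors $(V_1+V_2,V_1-V_2)$ and $(2V_1,0)$ give the same response law at every $x\in[-1,1]$.

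**REMARK 3.2** (Confirming the structure). The coverage of $\mathscr C_n$ does not rely on (1.2). When the set is small, it therefore confirms the estimated law against all alternatives in $\mathscr P$. Theorem 3.4 shows that this can happen with a discrete design. A constant slope is the case $k=1$, for which three covariate values suffice.

**REMARK 3.3** (Limitations). We do not determine whether a finite design identifies curves that touch, and we treat finite designs only for $p=1$. The constants in Theorem 3.2(i) grow rapidly as $\rho\downarrow0$, and those in part (ii) come from a compactness argument. We give no algorithm for the nonconvex minimizations over $\mathscr S$ and $\mathscr G$.

## 4. Proofs

Throughout, $\nu=\mu'-\mu$, and $\lesssim$ denotes inequality up to a constant. Let $\|\varphi\|_r$ be the largest supremum norm of the weak derivatives of $\varphi$ of orders $0,\dots,r$, and put

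$$\|\nu\|_{-r}=\sup\Big\{\int\varphi\,d\nu:\|\varphi\|_r\le1\Big\}.$$

Fix a smooth, compactly supported $\chi$ equal to 1 near $\mathscr K$. For $0<\eta\le1$ let $\mathscr F_\eta$ be the set of smooth $\varphi$ with $\|\varphi\|_r\le\eta^{1-r}$ for $1\le r\le2k+1$. Mollifying a Lipschitz function at scale $\eta$ shows that, for $\mu,\mu'\in\mathscr P$,

$$W(\mu,\mu')\lesssim\eta+\sup_{\varphi\in\mathscr F_\eta}\int\varphi\,d\nu. \tag{4.1}$$

### Proof of Theorem 3.1

Write $\pi_l=\pi_{x_l}$ and $D_0=\max_l\sup_y|\nu\{\pi_l\le y\}|$. For later use, we do not assume $D_0=0$ until Step 5. Let $\gamma_j$ be the graph of $\beta_j$, let $\Gamma=\bigcup\gamma_j$, and put $I_j=\{2j-1,2j,2j+1\}$.

**Step 1: A moving polygon.** Since $L|x_l|<1$, each $\pi_l$ is an increasing bi-Lipschitz function of $a$ along each $\gamma_j$. Put $v_1(t)=(t,\beta_1(t))$, and define $v_{j+1}(t)\in\gamma_{j+1}$ by

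$$\pi_{2j+1}v_{j+1}(t)=\pi_{2j+1}v_j(t).$$

Then $v_j$ is a bi-Lipschitz parametrization of $\gamma_j$. The formula $h_l(t)=\pi_lv_j(t)$, $l\in I_j$, consistently defines increasing bi-Lipschitz bijections of $\mathbb R$. Set

$$\tau_l(z)=h_l^{-1}(\pi_lz),\qquad\tau=\min_l\tau_l,\qquad\Omega_t=\{\tau\ge t\}.$$

Thus $\Omega_t$ is an unbounded convex polygon that recedes as $t$ increases.

We have $v_j(t)-v_{j+1}(t)=\sigma_j(-x_{2j+1},1)$ for a real $\sigma_j$. By (2.1), $\sigma_j\ge\rho-L|x_{2j+1}\sigma_j|$, which forces $\sigma_j\ge\rho/2$. Since

$$\pi_xv_j(t)-\pi_xv_{j+1}(t)=\sigma_j(x-x_{2j+1}),$$

the concave function $\ell_t(x)=\min_j\pi_xv_j(t)$ equals $\pi_xv_j(t)$ on $[x_{2j-1},x_{2j+1}]$. In particular $\ell_t(x_l)=h_l(t)$, and the slope of $\ell_t$ falls by at least $\rho/2$ at each knot $x_3,x_5,\dots,x_{2k-1}$.

We claim that, for a sufficiently small constant $\varepsilon>0$ and every $z$,

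$$J(z):=\{l:\tau_l(z)\le\tau(z)+3\varepsilon\}\ \text{ is contained in some }I_j. \tag{4.2}$$

Indeed, the convex function $x\mapsto\pi_xz-\ell_{\tau(z)}(x)$ is nonnegative at all $x_l$, and is $O(\varepsilon)$ at those with $l\in J(z)$. If a knot lay strictly between two of the latter, the left derivative there would be at least $-C\varepsilon$ and the right derivative at most $C\varepsilon$. This is impossible when $2C\varepsilon<\rho/2$. We fix $\varepsilon$ accordingly.

For $z=v_j(s)$ we have $\tau_l(z)\ge s$ for all $l$, with equality on $I_j$. Hence $\tau(z)=s$ and $J(z)=I_j$.

**Step 2: Advancing the polygon.** For $r=1,2$ define

$$N_r(t)=\sup\Big\{\int\varphi\,d\nu:\|\varphi\|_r\le1,\ \varphi=0\text{ on }\Omega_t\Big\}.$$

Fix $t$, and let $\varphi$ be one of the functions in the definition of $N_r(t+\varepsilon)$. Call $G=\sum_lg_l\circ\pi_l$ *admissible* if each $g_l$ vanishes on $[h_l(t+2\varepsilon),\infty)$ and has derivatives of orders $0,\dots,r$ bounded by a constant on $[h_l(t-\varepsilon)-1,\infty)$. At a point $z\in\Omega_{t-\varepsilon}$, only terms with $l\in J(z)$ can be nonzero.

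Multiply each $g_l$ by a smooth cutoff so that it vanishes below $h_l(t-\varepsilon)-1$ and is unchanged above $h_l(t-\varepsilon)$. This does not alter $G$ on $\Omega_{t-\varepsilon}$. Now $\|G\|_r\lesssim1$, and integration by parts gives $|\int G\,d\nu|\lesssim D_0$.

Let $\zeta=\prod_l\zeta_l\circ\pi_l$, where $\zeta_l$ increases smoothly from 0 to 1 between $h_l(t-\varepsilon)$ and $h_l(t)$. In the identity

$$\varphi=G-(1-\zeta)(G-\varphi)-\zeta(G-\varphi),$$

the middle term vanishes on $\Omega_t$ and has bounded norm. Therefore

$$\int\varphi\,d\nu\le C\{D_0+N_r(t)\}-\int\zeta(G-\varphi)\,d\nu, \tag{4.3}$$

where $\zeta$ vanishes outside $\Omega_{t-\varepsilon}$. In Steps 3 and 4 we take $r=2$ and construct an admissible $G$ that dominates $\varphi$ on $\Omega_{t-\varepsilon}$, with equality at the points of $\Gamma$ in that set.

**Step 3: A nonnegative ridge sum.** Define positive weights by $\lambda_1=1$ and

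$$\lambda_{2j+1}=\lambda_{2j-1}\frac{x_{2j}-x_{2j-1}}{x_{2j+1}-x_{2j}},\qquad\lambda_{2j}=\lambda_{2j-1}+\lambda_{2j+1}.$$

Then $\lambda_{2j}\pi_{2j}=\lambda_{2j-1}\pi_{2j-1}+\lambda_{2j+1}\pi_{2j+1}$. The function

$$H(z)=\sum_{l=1}^{2k+1}(-1)^{l-1}\lambda_l\int_{-\infty}^{t+2\varepsilon}\{h_l(s)-\pi_lz\}_+\,ds$$

is admissible, because each $h_l^{-1}$ is Lipschitz.

Let $z\in\Omega_{t-\varepsilon}$, and choose $j$ with $J(z)\subseteq I_j$. Put $u^\pm(s)=\lambda_{2j\pm1}\pi_{2j\pm1}\{v_j(s)-z\}$. Then

$$H(z)=\int_{-\infty}^{t+2\varepsilon}\big\{(u^-)_++(u^+)_+-(u^-+u^+)_+\big\}\,ds.$$

The integrand equals $\min(|u^-|,|u^+|)$ when $u^-$ and $u^+$ have opposite signs, and is zero otherwise. Each $u^\pm$ is increasing and bi-Lipschitz, with its zero at $\tau_{2j\pm1}(z)$. The zero $\tau_{2j}(z)$ of their sum lies between these two points. The two points are therefore $\tau(z)$ and $\tau(z)+w$, for some $w\ge0$.

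Two linearly independent projections of $z-v_j(\tau(z))$ are $O(w)$, so $\operatorname{dist}(z,\gamma_j)\lesssim w$. Between the two zeros the integrand is at least a constant times the distance to the nearer one. Consequently $H(z)\ge0$, with equality if $z\in\Gamma$, and

$$H(z)\gtrsim\min(w,\varepsilon)^2\gtrsim\min\{\operatorname{dist}(z,\gamma_j),1\}^2\qquad\text{if }\tau(z)\le t+\varepsilon. \tag{4.4}$$

**Step 4: Matching the test function.** For each $s$, solve

$$\sum_{l\in I_j}c_l(s)\,(1,x_l)=\nabla\varphi(v_j(s)),\qquad j=k,k-1,\dots,1,$$

starting from $c_{2k+1}=0$. The $j$th equation determines $c_{2j}$ and $c_{2j-1}$. The solutions are bounded and Lipschitz. They vanish for $s\ge t+\varepsilon$, since $\nabla\varphi=0$ on $\Omega_{t+\varepsilon}$. Define $g_l$ by $g_l'\circ h_l=c_l$ and $g_l(\infty)=0$. Then $G_0=\sum g_l\circ\pi_l$ is admissible and vanishes on $\Omega_{t+\varepsilon}$.

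The function $\sum_{l\in I_j}g_l\circ\pi_l-\varphi$ has zero gradient on $\gamma_j$ and vanishes at $v_j(s)$ for large $s$. It therefore vanishes on $\gamma_j$. Its gradient is Lipschitz, so it is $O\{\operatorname{dist}(z,\gamma_j)^2\}$. Also, $G_0-\varphi$ is bounded on $\Omega_{t-\varepsilon}$. By (4.2) and (4.4),

$$|G_0-\varphi|\le CH\qquad\text{on }\Omega_{t-\varepsilon}.$$

Take $G=G_0+CH$. Then $\zeta(G-\varphi)$ is nonnegative and vanishes on $\Gamma$, so its integral against $\nu=\mu'-\mu$ is nonnegative. By (4.3),

$$N_2(t+\varepsilon)\le C\{D_0+N_2(t)\}, \tag{4.5}$$

with $C$ independent of $t$.

**Step 5: Conclusion.** Now let $D_0=0$. Then $\mu'\{\tau_l<t\}=\mu\{\tau_l<t\}\le\mu\{\tau<t\}$ for each $l$, and so

$$N_2(t)\le(\mu+\mu')\{\tau<t\}\le(2k+2)\,\mu\{\tau<t\}.$$

Along each $\gamma_j$, $\tau$ is an increasing bi-Lipschitz function of $a$. By the tail condition, the right-hand side tends to zero faster than every exponential as $t\to-\infty$. Iterating (4.5) gives $N_2(t)\le C^mN_2(t-m\varepsilon)\to0$ as $m\to\infty$. Every compact set is disjoint from $\Omega_t$ for large $t$, so $\nu=0$. This proves (i).

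For (ii) we use a classical switching construction. Let $U_1,\dots,U_{2k}$ be independent fair $\{0,1\}$ variables, and put $Z=\rho\sum_lU_l(-x_l,1)$. Let $\mu$ and $\mu'$ be the laws of $Z$ given that $\sum U_l$ is odd and even, respectively. Changing $U_l$ reverses the parity and preserves $\pi_lZ$, so the $2k$ projections agree. The laws are distinct, and under $\mu$ the slope takes only the $k$ values $\rho,3\rho,\dots,(2k-1)\rho$. ∎

### Proof of Theorem 3.2(i)

We keep the preceding notation, taking the $x_l$ to be atoms of $X$. Comparing $u=x_l$ with $u\downarrow x_l$ in the definition of $D$ gives $D_0\lesssim D$.

**Step 1: An unrestricted alternative.** Since $|\beta_j|\le1$, there is a constant $t^*$ such that $|\tau|<t^*$ on the support of $\chi$. Hence

$$N_r(-t^*)=0,\qquad\|\nu\|_{-r}\lesssim N_r(t)\quad\text{for }t\ge t^*. \tag{4.6}$$

A bounded number of applications of (4.5) gives $\|\nu\|_{-2}\lesssim D$. By (4.1), $W\lesssim\eta+D/\eta$, and so $W\lesssim D^{1/2}$. Testing against a smooth cutoff that vanishes on $\Gamma$ also gives, for any fixed $\delta_0>0$,

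$$\mu'\{z:\operatorname{dist}(z,\Gamma)>\delta_0\}\lesssim D. \tag{4.7}$$

**Step 2: A Lipschitz ridge sum.** Suppose now that $\mu'$ is carried by separated graphs $\gamma_1',\dots,\gamma_k'$. We apply (4.3) with $r=1$.

Along $\gamma_i'$ we may write $\tau_{2j-1}=\vartheta_{ij}(\tau_{2j})$, with $\vartheta_{ij}$ strictly increasing. Let $w_j(s)$ be the sign of $s-\vartheta_{ij}(s)$, where $\gamma_i'$ is the curve nearest to $v_j(s)$; ties are broken by least index. Define

$$t_j=t+\varepsilon+(k+1-j)\varepsilon/k\quad(1\le j\le k+1),\qquad F_j(y)=\int_y^\infty w_j(s)1\{s<t_j\}\,ds,$$

$$H_j=F_j(\tau_{2j-1})-F_j(\tau_{2j})-F_j(\tau_{2j-2})\qquad(1\le j\le k).$$

The last term is omitted for $j=1$, and we put $H_{k+1}=0$. For a large constant $M$ set

$$G=G_0+\sum_{j=1}^kM^{k+1-j}H_j,\qquad G_0=\sum_{j=1}^k\varphi\{v_j(\tau_{2j})\}.$$

This function is admissible for $r=1$.

**Step 3: Its sign.** Let $z\in\Omega_{t-\varepsilon}$ satisfy $d:=\operatorname{dist}(z,\gamma_j)\le\delta_0$, with $\delta_0$ a small constant. Then $\tau_l(z)-\tau(z)=O(d)$ for $l\in I_j$, so $J(z)=I_j$. At $z$ we have $G_0-\varphi=O(d)$, and only $H_j$ and $H_{j+1}$ can be nonzero. They reduce to

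$$H_j=\int_{\tau_{2j-1}}^{\tau_{2j}}w_j(s)1\{s<t_j\}\,ds,\qquad H_{j+1}=F_{j+1}(\tau_{2j+1})-F_{j+1}(\tau_{2j})=O(d),$$

the second formula applying when $j<k$. In particular $G=\varphi$ on $\Gamma\cap\Omega_{t-\varepsilon}$.

Suppose in addition that $z\in\gamma_i'$, and put $s_0=\tau_{2j}(z)$. If $s$ lies strictly between $\vartheta_{ij}(s_0)$ and $s_0$, then $|v_j(s)-z|\lesssim\delta_0$. By separation, $\gamma_i'$ is then the nearest curve to $v_j(s)$. Since $\vartheta_{ij}$ is increasing, $s-\vartheta_{ij}(s)$ has the sign of $s_0-\vartheta_{ij}(s_0)$. Therefore $H_j(z)\ge0$.

If $\tau(z)\ge t_{j+1}$, then $G_0$, $\varphi$ and $H_{j+1}$ vanish at $z$. Otherwise $\tau_{2j-1}(z)$ and $\tau_{2j}(z)$ are less than $t_j$, provided $\delta_0$ is small, and then

$$H_j(z)=|\tau_{2j}(z)-\tau_{2j-1}(z)|\gtrsim d.$$

In either case $G(z)\ge\varphi(z)$ when $M$ is large enough.

Together with (4.7), this gives $\int\zeta(G-\varphi)\,d\nu\ge-CD$. Thus (4.3) yields $N_1(t+\varepsilon)\le C\{D+N_1(t)\}$. By (4.6), $W\lesssim\|\nu\|_{-1}\lesssim D$. ∎

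### Proof of Theorem 3.2(ii)

**Step 1: Observable frequencies.** Let $V=\{(s,sx):s\ne0,\ x\in Q\}$. Suppose that the Fourier transform $\hat\Psi$ is smooth and compactly supported in $V$. We claim that

$$\sup_{t>0,\,z}\Big|\int\Psi\{t(z'-z)\}\,\nu(dz')\Big|\le C_\Psi D(\nu). \tag{4.8}$$

Fourier inversion in the coordinates $(s,x)$ gives $\Psi(z)=E\,g(X,\pi_Xz)$, where

$$g(x,y)=\frac1{(2\pi)^{p+1}f_X(x)}\int\hat\Psi(s,sx)|s|^pe^{\mathrm isy}\,ds$$

for $x\in Q$, and $g=0$ otherwise. By (C2), $\dot g=-\partial_y\partial_{x_1}\cdots\partial_{x_p}g$ is integrable, and

$$g(x,y)=\iint1\{x\ge u,\ y\le v\}\,\dot g(u,v)\,du\,dv.$$

Substitution proves (4.8) with $C_\Psi=\iint|\dot g|$.

Next, for each $r\ge1$ and $\kappa>0$ there is a constant $C_\kappa$ such that all signed measures $\nu$ on $\mathscr K$ satisfy

$$\|\nu\|_{-(r+1)}\le\kappa\|\nu\|_{-r}+C_\kappa D(\nu). \tag{4.9}$$

Otherwise there would be measures $\nu_m$ with $\|\nu_m\|_{-(r+1)}=1$, $\|\nu_m\|_{-r}\le1/\kappa$ and $D(\nu_m)\to0$. A subsequence converges weakly, as functionals on $C^r$, to a distribution supported in $\mathscr K$. The convergence is uniform on $\{\chi\varphi:\|\varphi\|_{r+1}\le1\}$, which is relatively compact in $C^r$. Hence the limit is nonzero. Its Fourier transform is entire and, by (4.8), vanishes on the open set $V$. This is a contradiction.

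**Step 2: Localization near the curves.** Take an even smooth function $m_0$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. Let $S_i$ be the Fourier multiplier $m_0(2^{-i}\cdot)$ acting on the variable $a$ alone, and put $\Delta_i=S_i-S_{i-1}$. The kernel of $\Delta_i$ is $2^iK(2^i\cdot)$, where $K$ is a Schwartz function with all moments zero.

Given at most $2k$ $L$-Lipschitz functions $\beta$, let $\delta(a,b)$ be the least of the distances $|b-\beta(a)|$. Put

$$\theta=\{2k(p+3)\}^{-1},\qquad r_i=2^{-i(1-\theta)},$$

and note that $\sum_i2^{i(1+p\theta)}r_i^2<\infty$.

Let $\Phi$ be a polynomial in $b$ of degree at most $2k$, whose coefficients are Lipschitz functions of $a$ bounded by $\Lambda$. Let $M_i$ be the supremum of $|\Delta_i\Phi|$ over $\{\delta\le3r_i\}\cap\operatorname{supp}\chi$. We claim that, for every $r$ and every $i\ge1$,

$$\Big|\int\Delta_i\Phi\,d\nu\Big|\le C2^{i(1+p\theta)}M_iD+C_r2^{-i}\Lambda\|\nu\|_{-r}+\int_{\delta>r_i}|\Delta_i\Phi|\,d|\nu|. \tag{4.10}$$

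Choose a smooth $\omega_i$ with values in $[0,1]$, equal to 1 on $\{\delta\le r_i\}$ and to 0 on $\{\delta\ge3r_i\}$, such that $\|\omega_i\|_s\le C_sr_i^{-s}$ for all $s$. Put $F=\chi\omega_i\Delta_i\Phi$. The last term of (4.10) bounds the error in replacing $\Delta_i\Phi$ by $F$.

Choose $\Psi$ as in Step 1, with $\hat\Psi=1$ on a $\kappa_0$-neighborhood of $\{(s,0):\frac12\le|s|\le2\}$. Let $\Pi_i$ denote convolution with $2^{i(p+1)}\Psi(2^i\cdot)$. By (4.8),

$$\Big|\int\Pi_iF\,d\nu\Big|\lesssim2^{i(p+1)}D\int|F|\lesssim2^{i(p+1)}r_i^pM_iD,$$

which is the first term of (4.10).

It remains to bound $F-\Pi_iF$. The function $F$ is a sum of boundedly many products $u\,c$. Here $u$ is $\chi\omega_i$ times a monomial in $b$. The factor $c=c(a)$ has frequencies of modulus between $2^{i-1}$ and $2^{i+1}$, and $\|c\|_r\lesssim2^{ir}\Lambda$. A smooth frequency cutoff splits $u$ as $u_0+u_1$, where $u_0$ has frequencies of modulus less than $\kappa_02^i$ and, for any fixed integer $s$,

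$$\|u_1\|_r\lesssim2^{-is}\|u\|_{r+s}\lesssim2^{i(r-\theta s)}.$$

The operator $\Pi_i$ fixes $u_0c$ and is uniformly bounded for $\|\cdot\|_r$. Taking $\theta s\ge2r+1$ gives $\|F-\Pi_iF\|_r\le C_r2^{-i}\Lambda$, and (4.10) follows.

For the low frequencies, the smoothness of $\chi S_{i_0}\Phi$ gives

$$\Big|\int S_{i_0}\Phi\,d\nu\Big|\le C_{r,i_0}\Lambda\|\nu\|_{-r}. \tag{4.11}$$

**Step 3: Mass away from the curves.** In Steps 3 and 5, $\mu'\in\mathscr P$ is arbitrary and $\delta$ refers to the $k$ curves of $\mu$. Put

$$P(a,b)=\prod_{j=1}^k|b-\beta_j(a)|^2,\qquad T=\int P\,d\mu'=\int P\,d\nu.$$

Then $P\ge\delta^{2k}$, and $P\lesssim\delta^2$ for bounded $b$. Since $\delta(a-v,b)\le\delta(a,b)+L|v|$, the choice $\Phi=P$ has $M_i\lesssim r_i^2$. Where $\delta=\delta(a,b)>0$,

$$|P(a-v,b)-P(a,b)|\le P(a,b)\{(1+L|v|/\delta)^{2k}-1\}.$$

Hence $|\Delta_iP|\lesssim2^{-i\theta}P$ on $\{\delta>r_i\}$, and on this set $|\nu|=\mu'$. Summing (4.10) over $i>i_0$ and using (4.11),

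$$T\le CD+C2^{-i_0\theta}T+C_{r,i_0}\|\nu\|_{-r}.$$

A large fixed $i_0$ gives, for every fixed $r$,

$$T\lesssim D+\|\nu\|_{-r}. \tag{4.12}$$

**Step 4: Interpolation.** We use Kergin interpolation in the form given by Micchelli (1980). For a list $\Theta=(b_0,\dots,b_m)$ in $\mathbb R^p$, let $\int_\Theta f$ denote the integral of $f(\sum s_lb_l)$ over the simplex $s_l\ge0$, $\sum s_l=1$, with respect to $ds_1\cdots ds_m$. For $m=0$ it is $f(b_0)$. It is symmetric in the entries of $\Theta$. For any two entries $u,v$, the fundamental theorem of calculus gives

$$\int_\Theta\partial_{u-v}f=\int_{\Theta\setminus v}f-\int_{\Theta\setminus u}f, \tag{4.13}$$

where $\partial_w=w\cdot\nabla_b$. Repeated use of (4.13) shows that $f=\Phi+R$, where

$$\Phi(b)=\sum_{l=1}^{2k}\int_{(b_1,\dots,b_l)}\partial_{b-b_1}\cdots\partial_{b-b_{l-1}}f,\qquad R(b)=\int_{(b_1,\dots,b_{2k},b)}\partial_{b-b_1}\cdots\partial_{b-b_{2k}}f. \tag{4.14}$$

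We apply this to $f=\varphi(a,\cdot)$ with $\varphi\in\mathscr F_\eta$, using nodes that are bounded $L$-Lipschitz functions of $a$. Then $\Phi$ is a polynomial in $b$. Its coefficients are $O(\eta^{2-2k})$, and their Lipschitz constants in $a$ are $O(\eta^{1-2k})$.

**Step 5: An unrestricted alternative.** Use each $\beta_j(a)$ twice as a node. By (4.14), $|R|\lesssim\eta^{1-2k}P$, and so $|\int R\,d\nu|\lesssim\eta^{1-2k}T$. Put $h=2^{-i}$. Since $|\Delta_i\varphi|\lesssim h^2/\eta$, we have $M_i\lesssim\eta^{1-2k}r_i^2$.

Now fix $(a,b)$ with $\delta>r_i$; in what follows $P$ and $\delta$ are evaluated at this point. Removing the factor belonging to the nearest node by means of (4.13) gives

$$|R(a-v,b)|\lesssim\eta^{2-2k}(P/\delta)(1+|v|/\delta)^{2k}.$$

Alternatively, $R$ is a sum of products of $2k$ coordinates of the vectors $b-b_l$, each multiplied by an averaged derivative of $\varphi$. These averages are $O(\eta^{1-2k})$, with Lipschitz constants $O(\eta^{-2k})$ in $a$. Thus

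$$|R(a-v,b)-R(a,b)|\lesssim\eta^{1-2k}P\,(|v|/\eta+|v|/\delta)(1+|v|/\delta)^{2k}.$$

Integrating the two bounds against the kernel of $\Delta_i$,

$$|\Delta_iR|\lesssim\eta^{1-2k}P\min(\eta/\delta,\ h/\eta+h/\delta)\lesssim\eta^{1-2k}P\,(h/\delta)^{1/2}.$$

Also $|\Delta_i\varphi|\lesssim\eta^{1-2k}h^{2k}\le\eta^{1-2k}P\,(h/\delta)^{2k}$. Therefore

$$|\Delta_i\Phi|\lesssim\eta^{1-2k}2^{-i\theta/2}P\qquad\text{on }\{\delta>r_i\}.$$

Sum (4.10) over $i$ with $r=2k+2$, and use (4.11) and (4.12), to obtain

$$\Big|\int\varphi\,d\nu\Big|\lesssim\eta^{1-2k}\{D+\|\nu\|_{-(2k+2)}\}. \tag{4.15}$$

For $\eta=1$ this says that $\|\nu\|_{-(2k+1)}\lesssim D+\|\nu\|_{-(2k+2)}$. By (4.9) with small $\kappa$,

$$\|\nu\|_{-(2k+2)}\le\|\nu\|_{-(2k+1)}\lesssim D. \tag{4.16}$$

Now (4.1) and (4.15) give $W\lesssim\eta+\eta^{1-2k}D$, whence $W\lesssim D^{1/(2k)}$.

**Step 6: An alternative on $k$ curves.** Let $\mu'\in\mathscr G$ and $k\ge2$. Use the $2k$ curves of $\mu$ and $\mu'$, once each, both as nodes and to define $\delta$. The last term of (4.10) now vanishes.

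At a given point label the nodes so that $b_1$ is nearest to $b$. In the formula for $R$, remove $\partial_{b-b_2}$ by (4.13). Both resulting lists contain $b_1$ and $b_3$. Write $\partial_{b-b_3}=\partial_{b-b_1}+\partial_{b_1-b_3}$, and remove $\partial_{b_1-b_3}$ by (4.13) again. What remains consists of derivatives of order $2k-1$ with two factors $b-b_1$, and derivatives of order $2k-2$ with one. For bounded $b$, therefore,

$$|R|\lesssim\eta^{2-2k}\delta^2+\eta^{3-2k}\delta.$$

Since $|\Delta_i\varphi|\lesssim2^{-i}$, it follows that $M_i\lesssim\eta^{2-2k}r_i^2+\eta^{3-2k}r_i$.

Choose $I\ge1$ with $2^{-I}$ comparable to $\eta^{2k}$. The Lipschitz bound in Step 4 gives $|\Phi-S_I\Phi|\lesssim\eta$ on $\mathscr K$. Since $2k(p+1)\theta<1$,

$$\sum_{i=1}^I2^{i(1+p\theta)}M_i\lesssim\eta^{2-2k}+\eta^{3-2k}2^{I(p+1)\theta}\lesssim\eta^{2-2k}.$$

On the support of $\nu$ we have $\varphi=\Phi$. Thus (4.10), (4.11) and (4.16) yield $|\int\varphi\,d\nu|\lesssim\eta+\eta^{2-2k}D$. By (4.1) and optimization over $\eta$, $W\lesssim D^{1/(2k-1)}$. ∎

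### Proof of Theorems 3.3 and 3.4

**Step 1: Upper bounds.** If $\mu\in\mathscr M$, then (2.2) gives

$$D(\hat\mu_{\mathscr M}-\mu)\le d_n(\mu)+n^{-1}+e_n\le2e_n+n^{-1}.$$

Likewise, every $\mu'\in\mathscr C_n$ satisfies $D(\mu'-\mu)\le C_p\alpha^{-1}n^{-1/2}+e_n$. All the upper bounds follow from Theorem 3.2 and Jensen's inequality.

**Step 2: Two nearby laws.** We match moments, as is usual for mixtures. Fix $1\le m\le2k$. Let $U_0$ and $U_1$ have the Binomial$(m,\frac12)$ law conditioned to be even and odd, respectively. Their moments agree up to order $m-1$, since an $m$th difference annihilates polynomials of lower degree.

Under $\mu_j$, $j=0,1$, let $A$ have density $q(a)$ proportional to $(1-a^2)_+^{2m}$, and let $B=(\sigma(U_j-1),0,\dots,0)$ independently of $A$. Then $W(\mu_0,\mu_1)\ge\sigma$.

Condition on $X=x$ and put $w=m\sigma|x|$. Suppose first that $w\le\frac12$. Where $1-|y|\ge2w$, both conditional densities of $Y$ are comparable to $(1-|y|)^{2m}$. By Taylor's theorem and the matching moments, their difference there is $O\{w^m(1-|y|)^m\}$. The remaining region has probability $O(w^{2m+1})$ under both laws. The squared Hellinger distance is therefore $O(w^{2m})$, and this bound is trivial for $w>\frac12$.

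By (C3), the squared Hellinger distance between the two laws of the sample is $O(n\sigma^{2m})$. Taking $\sigma=cn^{-1/(2m)}$ with $c$ small makes their total variation distance at most $(1-2\alpha)/2$.

**Step 3: Conclusion.** For small $c$, both laws belong to $\mathscr S$ when $m=1$, and both belong to $\mathscr G$ when $m=2k-1$. Le Cam's two-point inequality gives the lower bounds of orders $n^{-1/2}$ and $n^{-1/(4k-2)}$ in Theorem 3.3.

Finally, $\mu_1\in\mathscr S$ when $m=2$, and $\mu_1\in\mathscr G$ when $m=2k$. In both cases $\mu_0\in\mathscr P$. Under $\mu_1$, a confidence set with coverage $1-\alpha$ throughout $\mathscr P$ contains both laws with probability at least $(1-2\alpha)/2$. Its expected diameter is therefore at least $(1-2\alpha)\sigma/2$, which gives the lower bounds in Theorem 3.4. ∎

## REFERENCES

BERAN, R., FEUERVERGER, A. and HALL, P. (1996). On nonparametric estimation of intercept and slope distributions in random coefficient regression. *Ann. Statist.* **24** 2569–2592.

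BERAN, R. and MILLAR, P. W. (1994). Minimum distance estimation in random coefficient regression models. *Ann. Statist.* **22** 1976–1992.

CHEUNG, K. C. (2010). Characterizing a comonotonic random vector by the distribution of the sum of its components. *Insurance Math. Econom.* **47** 130–136.

CHOLAQUIDIS, A. (2026). Sharp stability for restricted Cramér–Wold projections. arXiv:2612.32456.

FISHBURN, P. C., LAGARIAS, J. C., REEDS, J. A. and SHEPP, L. A. (1990). Sets uniquely determined by projections on axes. I. Continuous case. *SIAM J. Appl. Math.* **50** 288–306.

GAILLAC, C. and GAUTIER, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli* **28** 504–524.

GAO, Z. and PESARAN, M. H. (2023). Identification and estimation of categorical random coefficient models. arXiv:2302.14380.

HEINRICH, P. and KAHN, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46** 2844–2870.

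HEPPES, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Math. Acad. Sci. Hungar.* **7** 403–410.

HODERLEIN, S., KLEMELÄ, J. and MAMMEN, E. (2010). Analyzing the random coefficient model nonparametrically. *Econometric Theory* **26** 804–837.

HOLZMANN, H. and MEISTER, A. (2020). Rate-optimal nonparametric estimation for random coefficient regression models. *Bernoulli* **26** 2790–2814.

HUNTER, D. R. and YOUNG, D. S. (2012). Semiparametric mixtures of regressions. *J. Nonparametr. Stat.* **24** 19–38.

KOENKER, R. and BASSETT, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

LIM, K., YE, T. and HAN, F. (2025). A sliced Wasserstein and diffusion approach to random coefficient models. arXiv:2502.04654.

MICCHELLI, C. A. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.* **10** 485–497.

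NORMAND, N., KINGSTON, A. and ÉVENOU, P. (2006). A geometry driven reconstruction algorithm for the Mojette transform. *Lecture Notes in Comput. Sci.* **4245** 122–133.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WU, Q. and YAO, W. (2016). Mixtures of quantile regressions. *Comput. Statist. Data Anal.* **93** 162–176.

WU, Y. and YANG, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48** 1981–2007.
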